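# Learning-based predictive control for stable SISO systems: the optimal ultimate tracking error within tube constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terzi, Fagiano, Farina and Scattolini designed a robust Model Predictive Control (MPC) law from a learned model, and proved convergence to a tube that grows with the model error. Here that bound is replaced by the optimal one. The plant is a stable, coprime, single-input/single-output ARX system of unknown but bounded order. The disturbances are bounded and arbitrary, but do not react to the controller's random choices. As in the earlier work, the offline error bound must be valid and the MPC problem initially feasible.

In the learning phase, a Set Membership estimator refines the model in closed loop, using a vanishing random dither.

In the control phase, policies computed by linear programming are checked against the original MPC constraints. Recursive feasibility and constraint satisfaction hold surely. With high probability, the tracking error at large times $k$ is at most $J+O(k^{-1/4}\log k)$. Here $J$ is the best worst-case ultimate error of any causal controller that knows the plant and respects the same MPC constraints, at the largest disturbance level allowed by the prior information. The exponent $1/4$ cannot be improved in general. The programs have exponential size, or polynomial size if only affine controllers are used for comparison.

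## 1 Introduction

Robust indirect design first estimates a model with an error bound, and then treats that error as a disturbance. Terzi et al. [1] developed this approach for constrained ARX systems with measurement noise. Their main result, [1, Theorem 2], gives recursive feasibility, constraint satisfaction, and convergence of the output to a tube around an admissible set-point. Both the tube and the set-point depend on the offline error, however long the plant is operated.

Later work brought multi-step predictors into the constraints [2, 3, 4]. Robust adaptive MPC updates the uncertainty set online [5, 6], including under output feedback [7], with guarantees on feasibility, stability or parameter convergence. Köhler [8] bounds the cumulative tracking error by a multiple of the noise energy, with soft state constraints. Comparisons with a controller that knows the plant are available for constrained quadratic control, for instance with measured state [9] or on a finite horizon [10], using linear policies as the benchmark.

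For peak errors, the closest results come from adaptive $\ell_1$ control without hard constraints. Granichin and Fomin [11] introduced random test signals for adaptive control under arbitrary bounded disturbances. Sokolov [12] treats minimum-phase plants with unknown disturbance bounds. To our knowledge, no earlier result attains the known-plant peak error under both hard constraints and measurement noise. Since nonlinear controllers can outperform linear ones for this criterion [13], we compare with all causal controllers.

In this paper the constraints of [1] are kept, and its cost function is replaced by a learned policy. Under the assumptions listed in the abstract, we show the following.

- The hard guarantees of [1] are retained, and the tracking error approaches the optimum within those constraints at rate $k^{-1/4}\log k$ (Theorem 2). The plant need not be minimum phase.
- If the MPC constraints are dropped at a late time, the optimum under the physical constraints alone is approached. Safety then holds with high probability only (Corollary 1).
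- If the disturbance bound is also learned, the ultimate error is within a factor 3 of the optimum for the true bound, up to a chosen tolerance (Theorem 3).
- No controller achieves a better exponent, or a universal factor below 2 (Section 5).

Several devices are borrowed: test signals [11], correlation constraints in parameter bounding [14], MPC as a safety test [15], feedback from the purified output $y-Gu$ [16], and epochs with constraint margins and slow policy changes [9]. Identification under nonlinear policies with measured state is studied in [17].

Section 2 sets up the problem. Learning is treated in Section 3 and control in Section 4. Section 5 contains examples with lower bounds, and Section 6 closes the paper.

### Notation

The unit delay is $q$, and $|\cdot|$ is the maximum norm. For a filter $F=\sum_iF_iq^i$, we set $\|F\|_1=\sum_i|F_i|$. Minkowski addition is $\oplus$. Constants, including those in $O(\cdot)$ and in "for large $j$", may depend on the plant, its initial state, the goal and the offline design. Unless stated otherwise, they do not depend on time, noise or random choices. Controllers and selection rules are measurable.

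## 2 Problem formulation: tracking with a learned model

Consider the system

$$a(q)z(k)=b(q)u(k)+v(k-1),\qquad y(k)=z(k)+d(k),\tag{1}$$

with $a(0)=1$, $b(0)=0$ and $b\ne0$. Let $\theta$ be its coefficient vector, and put $G=b/a$ and $H=q/a$. The output $z$ must track a constant goal $r$, possibly infeasible, subject to

$$u(k)\in\mathbb U=[u_c-u_h,u_c+u_h],\qquad z(k)\in\mathbb Y,\tag{2}$$

where $u_h>0$ and $\mathbb Y$ is a compact interval.

**Assumption 1** (System and signals).

- $a$ has no zeros in $|q|\le1$, and $a,b$ are coprime.
- The order $n=\max\{\deg a,\deg b\}$ is unknown. An integer $o\ge n$ and a compact box $\Omega\ni\theta$ are known.
- $v,d$ are sequences fixed in advance, with $|v(k)|\le\bar v$ and $|d(k)|\le\bar d$.
- $\bar d>0$ is known. For $\bar v\ge0$ only a bound $v_0\in[\bar v,\infty]$ is known, where $v_0=\infty$ means no information.

**Assumption 2** (Offline model). Polynomials $\hat a,\hat b$ of degree at most $o$, with $\hat a(0)=1$ and $\hat b(0)=0$, and a number $\bar w>0$ are given. The residual $w(k-1)=\hat az(k)-\hat bu(k)$ satisfies $|w|\le\bar w$ for all $\mathbb U$-valued inputs and all $|v|\le\bar v$.

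This is the outcome of the learning phase of [1] on which its control theorem rests. If $X$ collects the last $o$ outputs and $o-1$ inputs, the model reads

$$X(k+1)=AX(k)+Bu(k)+Mw(k),\qquad z(k)=CX(k).\tag{3}$$

Up to a decaying transient, $w=\Delta u+\Gamma v$, where $\Delta=q^{-1}(\hat aG-\hat b)$ and $\Gamma=\hat a/a$. Maximizing $|w(k)|$ over $u,v$ and letting $k\to\infty$ gives

$$\bar v\le v_{\max}(\theta):=\frac{\bar w-|\Delta(1)u_c|-\|\Delta\|_1u_h}{\|\Gamma\|_1}.\tag{4}$$

The largest disturbance level allowed by $v_0$ and (4) is

$$v^\circ=\min\{v_0,v_{\max}(\theta)\}.$$

It equals $\bar v$ if $\bar v$ is known, or if $\bar w$ is tight in the sense of (4).

**Remark 1.** Coprimeness and non-reactive noise are not stated in [1]. We need them for performance, but not for the sure guarantees on feasibility and constraints. The matrix inequalities on the weights and the large offset penalty required in [1] are not needed.

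## 3 Learning in closed loop: a Set Membership approach

### 3.1 Available data

Epoch $j$ consists of the times $2^j\le k<2^{j+1}$. The controller draws independent fair signs $\xi(k)=\pm1$. At most instants of epoch $j$ it applies

$$u(k)=u^\circ(k)+\eta_j\xi(k),\qquad \eta_j=j^{1/2}2^{-j/4},\tag{5}$$

where $u^\circ(k)$ is determined before $\xi(k)$ is drawn. For a signal $p$, extended by zero to negative times, and $m\le j$, define

$$\langle p\rangle_m=2^{-j}\sum_{t=2^j}^{2^{j+1}-j-1}\xi(t)p(t+m).$$

### 3.2 Feasible Parameter Set

For $n'\le o$, consider the polytope

$$\Theta_j(n')=\big\{\theta'\in\Omega:\ \deg a',\deg b'\le n',\ \ |\langle a'y-b'u\rangle_m|\le\eta_j^2\ \text{ for } m=1,\dots,j\big\}.$$

The estimate $\theta_{j+1}$ is any point of the non-empty set with the smallest $n'$.

**Theorem 1.** Let Assumption 1 hold, and let the input be causal and $\mathbb U$-valued. For each $j$ there is an event of probability $1-O(2^{-j})$ on which the following is true. If (5) holds at all but $O(1)$ instants of epoch $j$, then $\theta_{j+1}$ exists and $|\theta_{j+1}-\theta|=O(\eta_j)$.

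*Proof.* Given in the Appendix. ∎

The feedback producing $u^\circ$ may be discontinuous, as it will be below.

### 3.3 Estimating the disturbance bound

The default estimate is

$$\nu_j=\min\{v_0,\max\{0,v_{\max}(\theta_j)\}\}.\tag{6}$$

A less cautious estimate follows the minimal-bound idea of [1]. Let $\lambda_j$ be the least $\lambda\ge0$ for which some sequence $z'$ satisfies

$$|y-z'|\le\bar d\ \text{ on }[0,2^j),\qquad |a_jz'-b_ju|\le\lambda\ \text{ on }[o,2^j).$$

This is a linear program (LP). For a chosen $\varepsilon>0$, put

$$\nu_j^\varepsilon=\min\{\nu_j,\lambda_j+\varepsilon\}.\tag{7}$$

## 4 MPC for tracking with models learned online

### 4.1 State observer and tightened constraints

We recall the ingredients of [1]. An artificial reference $s$ determines $X_s,u_s,w_s$ linearly, with $X_s=AX_s+Bu_s+Mw_s$ and $CX_s=s$. The observer and the auxiliary law are

$$x^+=Ax+Bu+Mw_s+L(y-Cx),\qquad \kappa_s(x)=u_s+K(x-X_s).\tag{8}$$

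The matrices $A_L=A-LC$ and $A_K=A+BK$ are Schur. Polytopes $\hat{\mathbb E},\bar{\mathbb E}$ and compact intervals $\bar{\mathbb U},\bar{\mathbb Y}$ satisfy

$$A_L\hat{\mathbb E}\oplus M[-2\bar w,2\bar w]\oplus L[-\bar d,\bar d]\subseteq\hat{\mathbb E},\qquad A_K\bar{\mathbb E}\oplus LC\hat{\mathbb E}\oplus L[-\bar d,\bar d]\subseteq\bar{\mathbb E},$$

$$\bar{\mathbb U}\oplus K\bar{\mathbb E}\subseteq\mathbb U,\qquad \bar{\mathbb Y}\oplus C(\bar{\mathbb E}\oplus\hat{\mathbb E})\subseteq\mathbb Y .$$

The admissible references form a compact interval $\mathbb I$, on which $|w_s|\le\bar w$ and $(s,u_s)\in\operatorname{int}(\bar{\mathbb Y}\times\bar{\mathbb U})$.

A *plan* at $x$ consists of $s\in\mathbb I$ and a trajectory $\bar X_{p+1}=A\bar X_p+B\bar u_p+Mw_s$ such that

$$x-\bar X_0\in\bar{\mathbb E},\qquad (C\bar X_p,\bar u_p)\in\bar{\mathbb Y}\times\bar{\mathbb U}\ \ (p\ge0),\qquad \bar u_p=\kappa_s(\bar X_p)\ \ (p>\bar p).$$

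Its input is $u=\bar u_0+K(x-\bar X_0)$. Plans are the feasible points of the MPC problem of [1] with horizon $\bar p$. Finitely many of these inequalities imply the others [18]. Hence the set $\mathbb S$ of triples $(x,u,s)$ arising from plans is a polyhedron.

**Assumption 3** (Initial feasibility). The above ingredients are given, $X(0)-x(0)\in\hat{\mathbb E}$, and a plan exists at $x(0)$.

Write $\zeta=(x,u,s,z)$ and $\mathbb K=\mathbb S\times\mathbb Y$.

**Lemma 1.** Let Assumptions 1–3 hold. Then:

1. If $(x,u,s)\in\mathbb S$ up to time $k$, then (2) holds at $k$, and the shift of the plan used at $k$ is a plan at $x(k+1)$.
2. The offline design determines $\bar\eta,\delta>0$, a compact neighbourhood $\mathbb B$ of $0$, and a maximum $f$ of finitely many affine functions, with the following properties. First, $A_K\mathbb B\oplus B[-\bar\eta,\bar\eta]\subseteq\mathbb B$. Second, $\mathbb K=\{\zeta:s\in\mathbb I,\ f(\zeta)\le0\}$. Third, $f\le-\delta$ on
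$$\mathbb T=\{\zeta:\ s\in\mathbb I,\ x-X_s\in\bar{\mathbb E}\oplus\mathbb B,\ |u-\kappa_s(x)|\le\bar\eta,\ z-Cx\in C\hat{\mathbb E}\}.$$
3. The true plant in closed loop with (8) and $u=\kappa_s(x)+c$ is an exponentially stable linear system with inputs $(s,c,v,d)$. If $c=0$, $s\in\mathbb I$ is constant and $|v|\le v_{\max}(\theta)$, then $\zeta$ converges to the set $\mathbb T$, and $z$ to the set $s\oplus C(\bar{\mathbb E}\oplus\hat{\mathbb E})$.

*Proof.* Given in the Appendix. ∎

### 4.2 Definition of the optimal error

Let $J(\nu)$ be the infimum of the $\gamma$ for which some causal controller $y\mapsto(u,s)$ has this property: for all sequences $|v|\le\nu$, $|d|\le\bar d$, almost surely

$$\zeta(k)\in\mathbb K\quad\text{and}\quad|z(k)-r|\le\gamma\qquad\text{for all sufficiently large }k.\tag{9}$$

The controller may be nonlinear, time-varying and randomized. It may know $\theta$, $\nu$ and the initial state. The time from which (9) holds may depend on the noise.

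Restricting to deterministic affine controllers defines $J_{\rm aff}$. Replacing $\mathbb K$ by $\{\zeta:u\in\mathbb U,\ z\in\mathbb Y,\ s\in\mathbb I\}$ defines $J_{\rm phys}$, the optimum under (2) alone. All three functions are nondecreasing, and $J_{\rm phys}\le J\le J_{\rm aff}$.

### 4.3 Definition of the tracking policy

With $\alpha=(u,s)$, the plant and observer give $\zeta=P\alpha+R(v,d)$, up to a transient, for stable rational filters $P,R$. Given a stable estimate $\theta'$ and an integer $\ell$, let $G',H',P',R'$ be its filters truncated to $\ell$ terms.

A *policy* is a rule

$$\alpha(k)=\pi\big(e(k),\dots,e(k-3\ell+1)\big),\qquad e=H'v+d.$$

A *general* policy is any function of the samples rounded to multiples of $1/\ell$. An *affine* policy is an affine function of the unrounded samples. With $\zeta=P'\alpha+R'(v,d)$, solve

$$\begin{aligned}\min_{\pi,\gamma}\ \gamma\quad\text{s.t.}\quad&s(0)\in\mathbb I,\quad f(\zeta(0))\le-\mu,\quad|z(0)-r|\le\gamma\\&\text{for all two-sided sequences }|v|\le\nu+1/\ell,\ |d|\le\bar d+1/\ell.\end{aligned}\tag{10}$$

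At most $5\ell$ samples of each sequence enter (10). For general policies there are finitely many rounded sequences, and for each of them the worst noise adds a constant to each inequality. So (10) is an LP of size $\exp O(\ell\log\ell)$. For affine policies the constraints are $\ell_1$-norm bounds, which give an LP with $O(\ell)$ variables and inequalities. In both cases the inequalities of $\mathbb S$ are computed once, offline.

**Lemma 2.** Let Assumptions 1–3 hold and let $0\le\nu^*\le v_{\max}(\theta)$. There is a constant $C_1$ such that, whenever

$$|\theta'-\theta|\le1/\ell,\qquad0\le\nu\le\nu^*+1/\ell,\qquad C_1/\ell\le\mu\le1/C_1,$$

problem (10) with general policies is feasible and has value at most $J(\nu^*)+C_1\mu$. The same holds with affine policies and $J_{\rm aff}$.

*Proof.* Given in the Appendix. ∎

Let $\pi_j$ solve (10) for $\theta_j$, $\nu_j$ and

$$\ell_j=\lceil j^{-3/4}2^{j/4}\rceil,\qquad\mu_j=j2^{-j/4}.$$

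These choices give $\eta_j=o(1/\ell_j)$ and $1/\ell_j=o(\mu_j)$. On windows that do not occur in (10), give $\pi_j$ any value in $\mathbb U\times\mathbb I$. Denote the truncated filters by $G_j,H_j$.

Online, apply $\pi_j$ to $e_j=y-G_ju$ to obtain $(u_j,s_j)$. Run a copy $x_j$ of the observer from zero at time $2^j-\ell_j$, with inputs $u_j$, $s_j$ and measurement $G_ju_j+e_j$. The *command* of policy $j$ is

$$h_j=(s_j,c_j),\qquad c_j=u_j-\kappa_{s_j}(x_j).$$

### 4.4 The control algorithm and main result

Choose $j_0\ge2$ with $\eta_j\le\bar\eta$ for $j\ge j_0$. Before time $2^{j_0}$ use any plans, for instance those of [1]. At that time start a recovery. From then on, proceed as follows.

1. **Update.** At $k=2^j$, $j>j_0$, compute $\pi_j$. If $\theta_j$ is missing or unstable, or (10) is infeasible, start a recovery. If a recovery is in progress, discard $\pi_j$. Otherwise the command for this epoch is
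$$h=\omega h_j+(1-\omega)h^{\rm old},\qquad\omega(k)=\min\{1,(k-2^j)/\ell_j\},$$
where $h^{\rm old}$ continues the command in force at the end of epoch $j-1$.
2. **Test.** Outside recovery, with $h=(s,c)$, propose $u=\kappa_s(x)+c+\eta_j\xi$. If $(x,u,s)\in\mathbb S$, apply it and store a corresponding plan. Otherwise start a recovery at once.
3. **Recovery.** Apply the successive shifts of the stored plan, with its reference $s$, until $x-X_s\in\bar{\mathbb E}\oplus\mathbb B$. Then use the command $(s,0)$ for the rest of the current epoch.

**Theorem 2.** Let Assumptions 1–3 hold, and use general policies. Then:

1. For every realization of the signs, a plan exists and (2) holds at all $k\ge0$.
2. There is a constant $C_2$ such that, for every admissible $v,d$ and every $k_1\ge2$, with probability at least $1-C_2/k_1$,
$$|z(k)-r|\le J(v^\circ)+C_2k^{-1/4}\log k\qquad\text{for all }k\ge k_1.\tag{11}$$
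In particular, $\limsup_k|z(k)-r|\le J(v^\circ)$ almost surely.
3. The limit satisfies
$$J(v^\circ)\le J_{\rm aff}(v^\circ)\le\min_{s\in\mathbb I}\ \max_{t\in C(\bar{\mathbb E}\oplus\hat{\mathbb E})}|s+t-r|.\tag{12}$$

With affine policies, claims 1 and 2 hold with $J_{\rm aff}$ in place of $J$.

*Proof.* Given in the Appendix. ∎

The bound on $\limsup|z-r|$ given by [1, Theorem 2] is the inner maximum in (12) at one particular $s\in\mathbb I$. The new limit is therefore never larger. By definition, no controller that respects $\mathbb K$ guarantees less than $J(v^\circ)$ against all $|v|\le v^\circ$.

The restriction to $\mathbb K$ can be traded for a small risk.

**Corollary 1.** Under the hypotheses of Theorem 2, modify the algorithm from epoch $j_1>j_0$ on. Keep in $f$ only the inequalities (2), omit the test, and project the proposal onto $\mathbb U$. If there is no proposal, use any input in $\mathbb U$. Then, with probability $1-O(2^{-j_1})$, (2) holds at all times and

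$$|z(k)-r|\le J_{\rm phys}(v^\circ)+O(k^{-1/4}\log k)\qquad\text{for all }k\ge2^{j_1+1}.$$

The constant in this probability depends on the plant. Certifying a prescribed risk would therefore require further prior knowledge.

The next result covers the case where $\bar v$ is much smaller than $v^\circ$.

**Theorem 3.** Under the hypotheses of Theorem 2, use (7) instead of (6), and put $J_\varepsilon=J(\min\{v^\circ,\bar v+\varepsilon\})$. Then claim 1 of Theorem 2 still holds, and $J_\varepsilon=J(\bar v)+O(\varepsilon)$ as $\varepsilon\to0$. Moreover, almost surely:

1. $\limsup|y-r|\le J_\varepsilon+\bar d$ and $\limsup|z-r|\le3J_\varepsilon$;
2. $\limsup|z-r|\le J_\varepsilon$, if $d$ is i.i.d., independent of $v$ and $\xi$, with $\pm\bar d$ in its support.

*Proofs.* Both are given in the Appendix. ∎

## 5 Examples and lower bounds

Consider $z(k+1)=gu(k)$ with unknown $g\in[1,5/4]$ and

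$$z(0)=0,\quad\bar v=v_0=0,\quad\bar d=r=1,\quad\mathbb U=[-2,2],\quad\mathbb Y=[-4,4].$$

Assumption 2 holds with $\hat a=1$, $\hat b=q$ and $\bar w=1/2$. Assumption 3 holds with $x(0)=K=L=w_s=0$, $X_s=u_s=s$, and

$$\hat{\mathbb E}=[-1,1],\quad\bar{\mathbb E}=\{0\},\quad\bar{\mathbb U}=\mathbb U,\quad\bar{\mathbb Y}=[-3,3],\quad\mathbb I=[-3/2,3/2].$$

The ultimate bound of [1] is $1$. The input $u=1/g$ shows that $J_{\rm aff}(0)=0$. Theorem 2 therefore gives $z\to r$ almost surely, even with a biased sensor.

**Proposition 1.** In this example, consider causal $\mathbb U$-valued controllers that do not depend on $g$.

1. Let $\epsilon_k=o(k^{-1/4})$. No controller, even randomized, has the following property: for every $g$ there is $k_1$ such that, for every admissible $d$, with probability at least $3/4$, $|z(k)-1|\le\epsilon_k$ for all $k\ge k_1$.
2. Every deterministic controller has $\limsup|z-1|\ge1/9$ for some $g$ and $d$.

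*Proof.* Given in the Appendix. ∎

Thus the rate in (11) is optimal up to the logarithm, and randomization is necessary.

Next consider $z^+=pz+u+v$ with $0<p<1$, $\bar d=1$ and $r=0$. Take the exact model with $\bar w=2(1-p)$, $v_0=\infty$, $K=L=0$, and constraint sets large enough to be inactive. The laws $u=0$ and $u=-py$ give

$$J(\varepsilon)\le\varepsilon/(1-p),\qquad J(\bar w)\le2-p.$$

The constant noises $(v,d)=(0,1)$ from $z(0)=0$ and $(\bar w,-1)$ from $z(0)=2$ produce the same measurements, while the outputs differ by 2. A guarantee $\limsup|z|\le\varrho J_\varepsilon$ for both $\bar v=0$ and $\bar v=\bar w$ thus requires

$$\varrho\,\big(\varepsilon/(1-p)+2-p\big)\ge2.$$

Let $\varepsilon\to0$ and then $p\to1$. It follows that no controller can replace the factor 3 in Theorem 3 by a universal constant below 2.

## 6 Conclusions

For stable coprime SISO plants with non-reactive noise, the hard guarantees of [1] are compatible with the best ultimate error that a known-plant controller can achieve within the same constraints, at disturbance level $v^\circ$. The rate is sharp up to a logarithm. Its constants can be large, and optimality among nonlinear controllers uses programs of exponential size. Open questions include multivariable plants, practical transient bounds, and the exact factor, between 2 and 3, paid for an unknown disturbance bound.

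## Appendix

### Proof of Theorem 1

The signal $e^0=y-Gu$ is bounded and does not depend on the signs. Projecting $u^\circ$ onto $\mathbb U\oplus[-\eta_j,\eta_j]$ does not change it where (5) holds, so we may take it bounded. Put $\sigma=(j2^{-j})^{1/2}=o(\eta_j^2)$.

The quantities $\langle e^0\rangle_m$ for $m\le j$, $\langle u\rangle_m$ for $m<0$, and $\langle u^\circ\rangle_0$ are normalized sums of bounded martingale differences. They vanish for $m<-2^{j+1}$. By the Azuma–Hoeffding inequality and a union bound, all are $O(\sigma)$ with probability $1-O(2^{-j})$. We work on this event, with $j$ large. By (5), $\langle u\rangle_0\ge\eta_j/2$.

For $\theta'\in\Omega$, put $D=a'b-ab'$. Then

$$a'y-b'u=(D/a)u+a'e^0.\tag{13}$$

Taking $\theta'=\theta$ shows that $\theta\in\Theta_j(n)$.

Now let $\theta'\in\Theta_j(n')$, and set $\rho(q)=\sum_{m=0}^j\langle u\rangle_mq^m$. Correlation commutes with filtering. By (13), for $1\le m\le j$ the coefficient of $q^m$ in $D\rho/a$ equals

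$$\langle a'y-b'u\rangle_m+O(\sigma)=O(\eta_j^2).$$

The constant coefficient is zero, and those with $m>j$ are $O(1)$. Hence, on the circle $|q|=1/2$,

$$|D\rho|=O(\eta_j^2+2^{-j})=O(\eta_j^2).$$

Let $\mathfrak M$ denote the geometric mean of the modulus on this circle. It is multiplicative, and Jensen's formula gives $\mathfrak M(\rho)\ge|\rho(0)|\ge\eta_j/2$. So $\mathfrak M(D)=O(\eta_j)$. Mahler's coefficient inequality $2^{-i}|D_i|\le\binom{2o}{i}\mathfrak M(D)$ now gives $\|D\|_1=O(\eta_j)$.

By coprimeness, $D\ne0$ on the compact set of models of order below $n$. So $\Theta_j(n')$ is empty for $n'<n$ and large $j$.

For $n'=n$, the linear map $\theta'-\theta\mapsto D=(a'-a)b-a(b'-b)$ is injective. Indeed, $D=0$ implies $(a'-a,b'-b)=\psi\,(a,b)$ for a polynomial $\psi$. The degrees force $\psi$ to be constant, and $\psi(0)=0$. Hence $|\theta'-\theta|=O(\eta_j)$. ∎

### Proof of Lemma 1

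*Claim 1.* The error $\hat e=X-x$ obeys

$$\hat e^+=A_L\hat e+M(w-w_s)-Ld.\tag{14}$$

Inputs of plans lie in $\mathbb U$. Thus $|w-w_s|\le2\bar w$, and $\hat e\in\hat{\mathbb E}$ by induction. Consequently

$$z=C\bar X_0+C(x-\bar X_0)+C\hat e\in\mathbb Y,\qquad x^+-\bar X_1=A_K(x-\bar X_0)+L(C\hat e+d)\in\bar{\mathbb E}.$$

The other conditions on a plan are preserved by the shift.

*Claim 2.* Start from $\bar X_0=X_s+\chi$, apply $\kappa_s(\bar X_0)+c$ once, and then apply $\kappa_s$. For $\chi,c$ small, uniformly in $s\in\mathbb I$, this is a plan at every $x\in X_s+\chi+\bar{\mathbb E}$. Its input is $\kappa_s(x)+c$, and $Cx+C\hat{\mathbb E}$ lies in $\mathbb Y$ with a uniform margin.

Take for $\mathbb B$ a small Lyapunov ellipsoid of $A_K$, and then take $\bar\eta$ small. Points of $\mathbb T$ then remain in $\mathbb K$ under perturbations of $(x,u,z)$ of a fixed size. Let $f$ be the maximum of the defining inequalities of $\mathbb K$ that involve $(x,u,z)$, with those of (2) included. Each has a uniform slack on $\mathbb T$. The remaining inequalities reduce to $s\in\mathbb I$.

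*Claim 3.* First regard $w$ as a free input of (3). The loop is then triangular in $(\hat e,x)$ and stable. For constant $s$ and $c=0$, it consists of (14) and

$$\bar e^+=A_K\bar e+L(C\hat e+d),\qquad\bar e=x-X_s,\qquad u=u_s+K\bar e.\tag{15}$$

Let $T$ be its filter from $w$ to $u$. The closed invariant sets $\hat{\mathbb E},\bar{\mathbb E}$ contain all bounded two-sided solutions with $|w-w_s|\le2\bar w$ and $|d|\le\bar d$. The interval $K\bar{\mathbb E}$ has length at most $2u_h$, so $\|T\|_1\le u_h/(2\bar w)$. By (4), $\|\Delta\|_1\le\bar w/u_h$. Therefore

$$\|T\Delta\|_1\le1/2.$$

The true plant closes the loop through $w=\Delta u+\Gamma v$, up to a transient. The rational filter $(1-T\Delta)^{-1}$ is stable, so every free response of $u$ decays exponentially. So do those of $X$ and $x$, since the plant and $A_L$ are stable.

Now extend $v,d$ by zero to negative times. Map a bounded two-sided $u$ to the bounded output of (14)–(15) driven by $w=\Delta u+\Gamma v$. This map is a contraction. If $u$ is $\mathbb U$-valued and $|v|\le v_{\max}(\theta)$, then $|w|\le\bar w$. In that case $\hat e\in\hat{\mathbb E}$, $\bar e\in\bar{\mathbb E}$, and the image is again $\mathbb U$-valued.

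The fixed point is therefore a closed-loop trajectory in $\mathbb T$, with $z=s+C(\bar e+\hat e)$. Every trajectory with the same inputs converges to it. ∎

### Proof of Lemma 2

Let $\mathbb C\subseteq\mathbb K$ be convex. Suppose that, for every noise of level $\nu^*$, a given controller almost surely keeps $\zeta$ in $\mathbb C$ from some time on. We construct a policy for which, in (10),

$$s(0)\in\mathbb I,\qquad\operatorname{dist}(\zeta(0),\mathbb C)=O(1/\ell),\tag{16}$$

with a constant independent of the controller and of $\mathbb C$. Since $\ell\ge C_1^2$, we may assume that $\ell$ is large. The primed filters then differ from the true ones by $O(1/\ell)$ in $\|\cdot\|_1$.

*Step 1: admissible noise blocks.* Take $(v,d)$ as in (10). Let $\tilde e$ be the rounded $e$, or $e$ itself in the affine case. Let $\tilde v$ be $v$ clipped to $[-\nu^*,\nu^*]$. Then $\tilde e=H\tilde v+d+O(1/\ell)$.

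For a starting time $\tau$ and $0\le i<3\ell$, define

$$\chi_i=(1-C_0/\ell)\min\{1,i/\ell\},\qquad e^\tau(i)=\chi_i\tilde e(\tau+i),\qquad v^\tau(i)=\chi_i\tilde v(\tau+i),$$

all zero for $i<0$, and put $d^\tau=e^\tau-Hv^\tau$. We have $|\chi_i-\chi_{i-m}|\le m/\ell$ and $\sum_m m|H_m|<\infty$. Hence

$$d^\tau(i)=\chi_id(\tau+i)+O(1/\ell),$$

with a constant independent of $C_0\le\ell$. Since $\bar d>0$, a large fixed $C_0$ gives $|d^\tau|\le\bar d$. Thus $(v^\tau,d^\tau)$ is an admissible block of length $3\ell$ at level $\nu^*$.

In the general case, $e^\tau$ takes finitely many values. For each value, the admissible blocks that produce it form a polytope. Let $\mathcal N$ be the finite set of all their vertices. In the affine case, let $\mathcal N$ be the vertex set of the box of admissible blocks.

*Step 2: a history after which no block fails.* Drive the given controller and the true plant with independent blocks drawn uniformly from $\mathcal N$. By Fubini's theorem, we can fix the controller's random choices so that $\zeta\in\mathbb C$ eventually, almost surely. Then $\alpha\in\mathbb U\times\mathbb I$ eventually. So the state $(X,x)$ is eventually bounded by a constant independent of the controller.

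Call a block *bad* if it starts from a larger state, or if $\zeta$ leaves $\mathbb C$ during it. Almost surely, only finitely many blocks are bad. If every finite history had a bad continuation in $\mathcal N$, each block would be bad with conditional probability at least $1/|\mathcal N|$, a contradiction. Fix a history with no bad continuation.

After this history, a block $(v^\tau,d^\tau)$ makes $y-Gu$ equal to a fixed sequence plus $e^\tau$. Since $G$ is strictly causal, the controller's output is a causal function of $e^\tau$ alone. For fixed $e^\tau$, the trajectory is affine in the block. For an affine controller, it is affine in the block without fixing $e^\tau$.

By convexity, the trajectory stays in $\mathbb C$ for every block of Step 1. Denote its value at position $i$ by $\zeta^\tau(\tau+i)$, and its input part by $\alpha^\tau(\tau+i)$.

*Step 3: averaging over starting times.* Put

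$$\alpha(k)=\frac1\ell\sum_{i=2\ell}^{3\ell-1}\alpha^{k-i}(k).$$

This is a policy of the required class, with values in $\mathbb U\times\mathbb I$.

For $0\le m<\ell$, the averages $\alpha(-m)$ and $\ell^{-1}\sum_i\alpha^{-i}(-m)$ share all but $m$ terms. They therefore differ by $O(m/\ell)$. At these times, the noise of each run $\zeta^{-i}$ is $(v,d)+O(1/\ell)$. The filters decay exponentially, and all runs have bounded states. Consequently

$$\zeta(0)=\frac1\ell\sum_{i=2\ell}^{3\ell-1}\zeta^{-i}(0)+O(1/\ell).$$

The average lies in $\mathbb C$, which proves (16).

*Step 4: creating the margin.* Apply the construction to a nearly optimal controller, with

$$\mathbb C=\mathbb K\cap\{|z-r|\le J(\nu^*)+1/\ell\}.$$

Apply it also to the affine law $u=\kappa_s(x)$ with constant $s$, and $\mathbb C=\mathbb K\cap\{f\le-\delta/2\}$. This is allowed by claim 3 of Lemma 1.

Mix the two policies, with weight $4\mu/\delta\le1$ on the second. Since $f$ is convex and Lipschitz, for large $C_1$ we obtain

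$$f(\zeta(0))\le-2\mu+O(1/\ell)\le-\mu,\qquad|z(0)-r|\le J(\nu^*)+O(\mu).$$

The affine case is identical, with $J_{\rm aff}$. ∎

### Proof of Theorem 2

We treat feasibility and constraints first, then the comparison (12), and finally convergence.

*Recursive feasibility and constraint satisfaction.* Every applied input comes from a plan, either a newly found one or the shift of the previous one. Claim 1 follows by induction from claim 1 of Lemma 1.

*Comparison.* The law $u=\kappa_s(x)$ with constant $s$ is affine. By claims 2 and 3 of Lemma 1, it satisfies (9) at level $v^\circ$ for every $\gamma$ above the inner maximum in (12). This proves claim 3.

*Convergence, step 1: the estimates.* The state $x$ is bounded, and so are the initial states and inputs of plans. Hence the nominal state of a shifted plan enters $X_s+\mathbb B$ within $O(1)$ steps. Every recovery therefore lasts $O(1)$ steps.

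After a recovery, the command $(s,0)$ keeps $\zeta\in\mathbb T$, by invariance of $\bar{\mathbb E}$ and $\mathbb B$. No further proposal is rejected in that epoch. So (5) holds at all but $O(1)$ instants of each epoch.

Fix a large $j^*$. By Theorem 1, with probability $1-O(2^{-j^*})$,

$$|\theta_j-\theta|+|\nu_j-v^\circ|=O(\eta_j)\qquad\text{for all }j\ge j^*.$$

Here we used that the filters are locally Lipschitz in $\theta$ for $\|\cdot\|_1$, and that $\|\Gamma\|_1\ge1$. We work on this event. By Lemma 2, $\pi_j$ exists and has value at most $J(v^\circ)+O(\mu_j)$.

*Step 2: reference trajectories.* Let $\zeta_j$ be the response of the true plant and observer to $(u_j,s_j)$ and the actual noise, from zero state at time $2^j-2\ell_j$. From time $2^j-5\ell_j$ on,

$$e_j=H_jv+d',\qquad d'=d+O(\eta_j).$$

Since $\bar v\le v^\circ$ and $\eta_j=o(1/\ell_j)$, the pair $(v,d')$ is admissible in (10). For $k\ge2^j$, the corresponding trajectory of (10) differs from $\zeta_j$ by $O(\eta_j)$. Hence

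$$f(\zeta_j)\le-\mu_j+O(\eta_j),\qquad|z_j-r|\le J(v^\circ)+O(\mu_j).\tag{17}$$

Similarly, $x_j$ differs from the observer component of $\zeta_j$ by $O(\eta_j)$. So $\zeta_j$ is a trajectory of the stable loop of Lemma 1, with inputs $(s_j,c_j+O(\eta_j),v,d)$.

*Step 3: changing the policy.* Let $j>j^*$, and suppose that no recovery is in progress at time $2^j$. There are two cases.

- If $h^{\rm old}=(s,0)$, let $\zeta^{\rm old}$ continue the actual trajectory under that command, without dither. It stays in $\mathbb T$.
- If $h^{\rm old}=h_{j-1}$, let $\zeta^{\rm old}=\zeta_{j-1}$. This command was applied during the last $2^{j-1}-\ell_{j-1}$ steps. By exponential stability, the actual state at time $2^j$ is within $O(\eta_j)$ of the state of $\zeta_{j-1}$.

In both cases $f(\zeta^{\rm old})\le-\mu_j+O(\eta_j)$.

Combine the states of $\zeta_j$ and $\zeta^{\rm old}$ with weights $\omega$ and $1-\omega$. The states are bounded, and $\omega$ changes by at most $1/\ell_j$ per step. The combination therefore satisfies the loop equations for the command $h$, up to an error $O(1/\ell_j)$. The dither is $O(\eta_j)$.

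By stability, up to and including the first rejected proposal, the proposed value of $\zeta$ satisfies

$$\zeta=\omega\zeta_j+(1-\omega)\zeta^{\rm old}+O(1/\ell_j).\tag{18}$$

Convexity gives $s\in\mathbb I$ and $f(\zeta)\le-\mu_j+O(1/\ell_j)<0$. So no proposal is rejected, and (18) holds throughout the epoch.

*Step 4: conclusion.* A recovery in progress at time $2^{j^*+1}$ ends within that epoch. Hence step 3 applies to every $j\ge j^*+2$. For $j\ge j^*+3$ we have $\zeta^{\rm old}=\zeta_{j-1}$, and (17)–(18) give

$$|z(k)-r|\le J(v^\circ)+O(\mu_j)\qquad\text{in epoch }j.$$

In that epoch $\mu_j=O(k^{-1/4}\log k)$. Taking $j^*=\lfloor\log_2k_1\rfloor-3$ proves (11) for large $k_1$. Smaller $k_1$ are covered by increasing $C_2$. The affine case uses the affine part of Lemma 2. ∎

### Proof of Corollary 1

Let $f_{\rm phys}\le f$ be the maximum of the inequalities (2). The proof of Lemma 2 holds unchanged for $f_{\rm phys}$ and $J_{\rm phys}$.

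Take $j^*=j_1-3$, which we may assume large. Work on the events of Theorem 1 for all epochs from $j^*-1$ on. At time $2^{j_1}$, the command in force is $h_{j_1-1}$.

Now argue by induction on $j\ge j_1$. If $\theta_j$ is accurate, steps 2 and 3 above give $f_{\rm phys}(\zeta)<0$ throughout epoch $j$. So (2) holds, the projection is inactive, and (5) holds. Theorem 1 then makes $\theta_{j+1}$ accurate. For $j>j_1$, the error bound follows as in step 4. ∎

### Proof of Theorem 3

Feasibility, constraint satisfaction and Theorem 1 do not depend on the choice of $\nu_j$. Almost surely, $|\theta_j-\theta|=O(\eta_j)$ for all large $j$.

*A second explanation of the data.* Let $\lambda_j^*$ be $\lambda_j$ computed with the true $\theta$. All signals are bounded, so $\lambda_j=\lambda_j^*+O(\eta_j)$. Writing $z'=y-d'$, we have

$$az'-bu=qv+a(d-d').$$

Thus $\lambda_j^*$ depends only on the noise, and it increases to some $\lambda^*\le\bar v$. By a diagonal argument, there are $|d'|\le\bar d$ and $|v'|\le\lambda^*$ such that $z'=y-d'$ solves (1) with disturbance $v'$ from time $o$ on.

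For large $j$, now depending on the noise,

$$\lambda^*-O(\eta_j)\le\nu_j^\varepsilon\le\min\{v^\circ,\bar v+\varepsilon\}+O(\eta_j).$$

Repeat the convergence proof of Theorem 2 for $(z',v',d')$, with $\nu^*=\min\{v^\circ,\bar v+\varepsilon\}$ in Lemma 2. Only the first case of step 3 needs a comment. By (4), the residual of $z'$ is at most $\bar w+o(1)$. So the distance of $z'-Cx$ from $C\hat{\mathbb E}$ vanishes, and $f(\zeta^{\rm old})\le-\delta+o(1)$, which suffices. We obtain

$$\limsup|z'-r|\le J_\varepsilon.$$

*Claim 1.* The bound on $y=z'+d'$ follows at once. Next,

$$z-z'=d'-d=H(v-v')+o(1).$$

Apply Lemma 2 with $\theta'=\theta$, $\nu=\nu^*=\bar v$, $\mu=C_1/\ell$ and $\ell$ large. At late times, both $(v,d)$ and $(v',\,d+H'(v-v'))$ are admissible in (10). They give the same $e$, hence the same inputs. Both outputs are within $J(\bar v)+O(1/\ell)$ of $r$, so

$$\limsup|H'(v-v')|\le2J(\bar v)+O(1/\ell).$$

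Letting $\ell\to\infty$ gives $\limsup|z-z'|\le2J(\bar v)\le2J_\varepsilon$. This proves claim 1.

*Dependence on $\varepsilon$.* Run the policy just used on the true plant, with $e=y-Gu$. The truncation errors are exponentially small in $\ell$. So it satisfies (9) at level $\bar v+1/\ell$, with $\gamma=J(\bar v)+O(1/\ell)$. Taking $\ell=\lfloor1/\varepsilon\rfloor$ gives $J_\varepsilon=J(\bar v)+O(\varepsilon)$.

*Claim 2.* By Fubini's theorem, claim 1 also holds for random $d$. Fix $\beta>0$. The output $z(k)$ is determined before $d(k)$ is drawn. With a fixed positive conditional probability, $d(k)$ lies within $\beta$ of $\bar d\operatorname{sign}(z(k)-r)$, whenever $z(k)\ne r$.

Suppose that $|z-r|\ge J_\varepsilon+2\beta$ infinitely often. The conditional Borel–Cantelli lemma then gives, almost surely, $|y-r|\ge J_\varepsilon+\bar d+\beta$ infinitely often. By claim 1 this has probability zero. ∎

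### Proof of Proposition 1

*Claim 1.* We use Le Cam's two-point method. Suppose that such a controller exists. Some $k_1$ serves uncountably many gains. Hence it serves pairs $g$ and $g'=g+\beta$ with $\beta>0$ arbitrarily small. Put $N=\lceil\beta^{-4}\rceil$.

Let $n_k$ be independent, with density $\phi(t)=2\cos^2(\pi t)$ on $[-1/2,1/2]$. For $k\ge1$, use $d(k)=n_k$ under $g$ and $d(k)=n_k-\beta/g$ under $g'$. Set $d(0)=0$. Both noises are admissible.

Given the past and the controller's random choices, the two laws of $y(k)$ differ by the shift

$$t_k=\beta\big(u(k-1)-1/g\big),\qquad|t_k|\le3\beta.$$

Since $\|(\sqrt\phi)'\|_{L^2}=\pi$, their Hellinger affinity is at least $1-\pi^2t_k^2/2$.

Observe up to time $N$, but stop before $y(k)$ as soon as $k\ge k_1$ and $|gu(k-1)-1|>\epsilon_k$. Every observed step with $k\ge k_1$ has $|t_k|\le\beta\epsilon_k$. The affinity of the two stopped experiments is therefore at least

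$$1-\frac{\pi^2\beta^2}{2}\Big(9k_1+\sum_{k\le N}\epsilon_k^2\Big).$$

This tends to 1 as $\beta\to0$, because the sum is $o(\sqrt N)$. So their total variation distance tends to zero.

The event of no early stop has probability at least $3/4$ under $g$, hence more than $1/2$ under $g'$ for small $\beta$. On this event $u(N-1)\ge1/2$. Since $\epsilon_N=o(\beta)$,

$$g'u(N-1)-1\ge\beta/2-\epsilon_N>\epsilon_N.$$

This contradicts the guarantee for $g'$.

*Claim 2.* Let $u$ be the input produced for $g=1$ and $d=0$. The same measurements and inputs arise for $g=5/4$, with the fixed admissible sequence $d(0)=0$, $d(k+1)=-u(k)/4$. Finally, $\max\{|u-1|,|5u/4-1|\}\ge1/9$ for every $u$. ∎

## References

1. E. Terzi, L. Fagiano, M. Farina, R. Scattolini. Learning-based predictive control for linear systems: a unitary approach. arXiv:1810.12584, 2018.
2. E. Terzi, M. Farina, L. Fagiano, R. Scattolini. Robust multi-rate predictive control using multi-step prediction models learned from data. *Automatica* 136, 2022.
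3. D. Saccani, G. Ferrari-Trecate, M. N. Zeilinger, J. Köhler. Homothetic tube model predictive control with multi-step predictors. *IEEE Control Syst. Lett.* 7, 2023.
4. S. Steffen, M. Cannon. Robust multi-step model predictive control with guaranteed stability. arXiv:2606.25684, 2026.
5. M. Tanaskovic, L. Fagiano, R. Smith, M. Morari. Adaptive receding horizon control for constrained MIMO systems. *Automatica* 50, 2014.
6. X. Lu, M. Cannon, D. Koksal-Rivet. Robust adaptive model predictive control: performance and parameter estimation. arXiv:1911.00865, 2019.
7. A. Dey, S. Bhasin. Output feedback MPC with adaptive tubes. arXiv:2605.23661, 2026.
8. J. Köhler. Certainty-equivalent adaptive MPC for uncertain nonlinear systems. arXiv:2603.17843, 2026.
9. Y. Li, S. Das, J. Shamma, N. Li. Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. Preprint, 2021.
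10. L. Furieri, B. Guo, A. Martin, G. Ferrari-Trecate. Near-optimal design of safe output feedback controllers from noisy data. arXiv:2105.10280, 2021.
11. O. N. Granichin, V. N. Fomin. Adaptive control using test signals in the feedback channel. *Autom. Remote Control* 47, 1986.
12. V. F. Sokolov. Adaptive optimal stabilization of a discrete-time minimum-phase plant under output and input uncertainties. *Trudy Inst. Mat. Mekh. UrO RAN* 27(3), 2021.
13. A. A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Trans. Autom. Control* 40, 1995.
14. R. G. Hakvoort, P. M. J. Van den Hof. Consistent parameter bounding identification for linearly parametrized model sets. *Automatica* 31, 1995.
15. K. P. Wabersich, M. N. Zeilinger. Linear model predictive safety certification for learning-based control. *IEEE Conf. Decision and Control*, 2018.
16. A. Ben-Tal, S. Boyd, A. Nemirovski. Extending scope of robust optimization: comprehensive robust counterparts of uncertain problems. *Math. Program.* 107, 2006.
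17. Y. Li, T. Zhang, S. Das, J. Shamma, N. Li. Non-asymptotic system identification for linear systems with nonlinear policies. arXiv:2306.10369, 2023.
18. E. G. Gilbert, K. T. Tan. Linear systems with state and control constraints: the theory and application of maximal output admissible sets. *IEEE Trans. Autom. Control* 36, 1991.
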